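# What the average reveals: Identifiability of the agents under integral dynamics for aggregative games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the integral dynamics of De Persis and Grammatico, the agents of an aggregative game run projected-gradient flows driven by one broadcast signal, and the coordinator sees only their average strategy. We determine exactly what this average discloses about their costs and constraints. Up to translation, every agent is an orthogonal product of indecomposable, or prime, agents. For an invertible coupling matrix, we prove that two populations respond alike to all signals if and only if they have the same prime agents in the same proportions, and the same mean rest point. The constraint sets are arbitrary compact convex sets, the costs are arbitrary smooth strongly convex functions, and the number of agents is unknown. We also show that, under arbitrarily small noise in the integral law, one infinite run discloses these data almost surely.

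**Keywords:** Aggregative games, Projected dynamical systems, Identifiability, Privacy.

## I. Introduction

Aggregative games describe populations, such as electricity consumers, whose members interact through their average decision. Their equilibria can be computed by a coordinator that measures this average and broadcasts a common signal. De Persis and Grammatico [1] proposed a continuous-time scheme of this kind and extended it to coupling constraints in [2]. Discrete-time schemes appear in [3], [4]. One attraction of the architecture is that no agent transmits its cost function or its constraint set. We ask whether the coordinator can learn them anyway.

The privacy literature mainly studies other forms of observation. In [5], [6], an adversary sees messages exchanged by individual agents over a network. The mechanisms in [7], [8] protect local constraints by adding noise or by secure summation. The attack on sums in [9] relies on a set of participants that changes between rounds.

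Closer to our question is the theory of ensembles. There, states or dynamics are inferred from snapshots of an entire distribution [10], [11], or, for Bloch equations, states and a population density are inferred from integrated outputs [12]. These results concern prescribed families of smooth systems. For projected dynamics, the closest results we know come from hysteresis theory, where an agent with zero cost is called a stop operator. A superposition of scalar stops is determined by its initial loading curve [13], and isotropic vector superpositions of scalar stops are identified in [14].

We solve the identification problem for the whole class of agents in [1], with no parametrization or genericity assumption. The average hides the labels of the agents, translations that sum to zero, and replication of the population. It also hides which orthogonally independent parts belong to the same agent. We prove that it hides nothing else about costs and constraints. For example, it determines the unordered list of energy needs, charging windows and costs in a fleet of electric vehicles.

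As in uniqueness theorems for neural networks [15], we reduce the claim to one of linear independence. The difficulty is that boundary contacts of different agents may cancel in the sum, and the contacts themselves tend to synchronize the agents.

Section II defines the invariant that the average determines, and Section III states the results. Sections IV and V give comparisons and examples, and Section VI lists open questions. All proofs are in the Appendix.

### Basic notation

We use the Euclidean inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$, and write $\mathrm{avg}(\boldsymbol x):=\frac1N\sum_{i}x^i$. For a finite family of vectors $\zeta=(\zeta_b)$, we set $\|\zeta\|_\infty:=\max_b\|\zeta_b\|$.

### Definitions

Let $\mathcal X\subset\mathbb R^n$ be compact and convex, and let $L$ be the subspace parallel to its affine hull. Interior, boundary and volume are taken relative to that hull. The normal cone is
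$$\mathcal N(x):=\{\theta\in L:\langle\theta,y-x\rangle\le0\ \ \forall y\in\mathcal X\}.$$
A boundary point $q$ is *smooth with normal* $\nu$ if $\mathcal N(q)=\mathbb R_{\ge0}\nu$ and $\|\nu\|=1$. The projection of $v$ onto the tangent cone at $x$ is $\Pi_{\mathcal X}(x,v)$.

## II. Technical background: Prime agents and signatures

Agent $i\in\{1,\dots,N\}$ chooses $x^i\in\mathcal X^i$ and has cost $f^i(x^i)+(C\,\mathrm{avg}(\boldsymbol x))^\top x^i$. The dynamics of [1] are
$$\dot x^i=\Pi_{\mathcal X^i}\big(x^i,-\nabla f^i(x^i)-C\sigma\big),\tag{1}$$
together with the integral law $\dot\sigma=k(\mathrm{avg}(\boldsymbol x)-\sigma)$, $k>0$. We first regard $\sigma$ as a free input, and close the loop in Theorem 2.

**Standing Assumption 1.** *Convexity and invertibility.* As in [1], each $\mathcal X^i\subset\mathbb R^n$ is nonempty, compact and convex, and each $f^i\in C^2(\mathbb R^n)$ is $\ell$-strongly convex on $\mathcal X^i$, with $\ell>0$. In addition, $C$ is invertible. □

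An *agent* is such a pair $a=(\mathcal X_a,f_a)$, where costs that differ by a constant on $\mathcal X_a$ are identified. A *population* is a nonempty finite list of agents. We write $L_a$ and $\mathcal N_a$ for the subspace and normal cones of $\mathcal X_a$, $P_a$ for the orthogonal projector onto $L_a$, and $g_a:=P_a\nabla f_a$.

For a piecewise continuous input $u$, the equation
$$\dot x=\Pi_{\mathcal X_a}\big(x,u-\nabla f_a(x)\big)=P_au-g_a(x)-\theta\tag{2}$$
has a unique Carathéodory solution from each point of $\mathcal X_a$ [16, Ch. III]. The *reaction* $\theta$ is the point of $\mathcal N_a(x)$ nearest to $P_au-g_a(x)$. By monotonicity, solutions with inputs $u,u'$ satisfy
$$\tfrac12\tfrac{d}{dt}\|x-x'\|^2\le-\ell\|x-x'\|^2+\langle u-u',x-x'\rangle,\tag{3}$$
$$\|x(t)-x'(t)\|\le e^{-\ell t}\|x(0)-x'(0)\|+\int_0^t\|u-u'\|.\tag{4}$$
These facts also hold for the cost-free equation, where $f_a=0$ and $\ell=0$.

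The *rest point* of an agent is the minimizer of $f_a$ on $\mathcal X_a$. The agent is *centered* if this point is $0$, in which case we normalize $f_a(0)=0$. Translating the set and the cost together centers any agent.

**Definition 1.** *Prime agent.* A centered agent $a$ *splits* if $L_a$ is the orthogonal sum of nonzero subspaces $E_1,E_2$ such that, with $\mathcal X_j:=\mathcal X_a\cap E_j$,
$$\mathcal X_a=\mathcal X_1+\mathcal X_2,\qquad f_a(x_1+x_2)=f_a(x_1)+f_a(x_2)\quad\forall x_j\in\mathcal X_j.$$
It is *prime* if $L_a\neq\{0\}$ and it does not split. □

To a smooth boundary point with normal $\nu$ we attach the *test operator* $\nu\nu^\top$. To an interior point $y$ we attach the test operator $H(y):=P_a\nabla^2f_a(y)P_a$.

**Lemma 1.** *Irreducibility.* If $a$ is prime, then $\{0\}$ and $L_a$ are the only subspaces of $L_a$ invariant under all its test operators. □

When $a$ splits, the solution of (2) is the sum of the solutions for $(\mathcal X_1,f_a)$ and $(\mathcal X_2,f_a)$ under the same input. Repeated splitting decomposes every centered agent into at most $n$ prime factors.

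**Definition 2.** *Signature.* Center and factor each of the $N$ agents of a population. Its signature is the pair $(\bar m,\mu)$, where $\bar m$ is the mean of the original rest points and $N\mu(b)$ is the number of occurrences of the prime agent $b$ among the factors. □

If all agents start at their rest points, then
$$\mathrm{avg}(\boldsymbol x(t))=\bar m+\sum_b\mu(b)\,x_b(t),\tag{5}$$
where $x_b$ solves (2) for agent $b$ with $u=-C\sigma$ and $x_b(0)=0$. Proposition 1 below will therefore show that the signature does not depend on the chosen factorization.

## III. Identifiability from the average strategy

Fix a nonempty finite set $\mathcal B$ of distinct prime agents and real weights $c_b\ne0$. Call a state $\zeta\in\prod_{b\in\mathcal B}\mathcal X_b$ *silent* if, for every common piecewise constant input, the solutions of (2) from $\zeta$ satisfy $\sum_bc_bx_b(t)=0$ for all $t\ge0$. The set $Z$ of silent states is closed and forward invariant.

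Our aim is to show that $Z$ is empty, so Lemmas 2–6 assume that it is not. The argument has three steps. When a chosen agent hits its boundary, some other agent must mask the event. Such masking then spreads to all directions. Finally, an agent that is indispensable for the masking must be a copy of the chosen one.

A *move* is a family $\Phi$ of nonexpansive maps $\mathcal X_b\to\mathcal X_b$, $b\in\mathcal B$, whose product maps $Z$ into $Z$. We use the same symbol for the family and its members. Compositions and pointwise limits of moves are moves. The time-$\tau$ flow $F^u_\tau$ of (2) under a constant input $u$ is a move.

The *sweep* $S_v$ is the time-one flow of the cost-free equation under the constant input $v$. Thus $t\mapsto S_{tv}x$ solves that equation, and
$$\|S_vx-S_{v'}x'\|\le\|x-x'\|+\|v-v'\|,\qquad S_vx=x+P_bv\ \text{ if }x+P_bv\in\mathcal X_b.\tag{6}$$
Choose $r_0>0$ such that each $\mathcal X_b$ contains a relative ball of radius $r_0$, with center $o_b$. Let $K$ bound $\max_{\mathcal X_b}\|g_b\|$ and $2\,\mathrm{diam}(\mathcal X_b)/r_0$ for all $b$.

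**Lemma 2.** *Sweeps and shakes.* Every sweep is a move. Moreover, let $D\subseteq\{v\in\mathbb R^n:\|v\|\le r\}$ with $0<r<r_0$. Then there is a move $\Lambda_D$, called a shake, that retracts each $\mathcal X_b$ onto
$$\mathcal X_b^D:=\{x\in\mathcal X_b:x+P_bD\subseteq\mathcal X_b\}$$
and displaces no point by more than $Kr$. □

Choose $a\in\mathcal B$ of largest dimension and, among those, of largest volume. Set $z:=o_a$. A *tour* is a list $z_0,\dots,z_M\in\mathcal X_a$ with $z_0=z_M=z$. It defines the moves $\Gamma_j:=S_{z_j-z_{j-1}}\cdots S_{z_1-z_0}$ and $\Gamma:=\Gamma_M$.

**Lemma 3.** *A separating tour.* There are a tour and a state $\xi\in Z$, with $\xi_a=z$ and $\Gamma\xi=\xi$, such that:

(i) only $\{0\}$ and $L_a$ are subspaces of $L_a$ invariant under all test operators attached to points of the tour;

(ii) for each $b\neq a$, the subspace $U_b$ of those $p\in L_a\cap L_b$ with
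$$\langle p,\Gamma_j\xi_b-\xi_b\rangle=\langle p,z_j-z\rangle,\qquad\langle p,g_b(\Gamma_j\xi_b)\rangle=\langle p,g_a(z_j)\rangle\tag{7}$$
for $j=1,\dots,M$ is different from $L_a$. □

Fix this tour and this state, and let
$$Z(\rho,\eta):=\{\zeta\in Z:\|\zeta-\xi\|_\infty\le\rho,\ \|\zeta_a-z\|\le\eta\}.$$

**Definition 3.** *Masked direction.* A vector $p\in L_a$ is masked by $\mathcal C\subseteq\mathcal B\setminus\{a\}$ if there are $\rho,\lambda>0$ and, for all small $\eta>0$, $\lambda$-Lipschitz functions $\psi_b^\eta:\mathcal X_b\to\mathbb R$ such that
$$\min_{b\in\mathcal C}\big|\psi^\eta_b(\zeta_b)-\langle p,\zeta_a-z\rangle\big|=o(\eta)\quad\text{as }\eta\to0,\tag{8}$$
uniformly over $\zeta\in Z(\rho,\eta)$. The set of such $p$ is $V(\mathcal C)$, with $V(\varnothing)=\varnothing$. □

**Lemma 4.** *Existence.* The set $V(\mathcal B\setminus\{a\})$ contains a nonzero vector. □

**Lemma 5.** *Propagation.* If $V(\mathcal C)$ contains a nonzero vector, then it spans $L_a$. □

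**Lemma 6.** *Rigidity.* If $b\in\mathcal C$ and $p\in V(\mathcal C)\setminus V(\mathcal C\setminus\{b\})$, then $p\in U_b$. □

**Proposition 1.** *Linear independence.* For every nonempty finite set of distinct prime agents and all nonzero weights, no state is silent. □

We can now state the main results. Consider two populations, possibly of different sizes, that follow (1) with the same $C$ and the same signal. Let $\Delta(t)$ be the difference of their averages, and let $d$ be the largest diameter of their constraint sets.

**Theorem 1.** *The average determines exactly the signature.*

(i) If the signatures agree, then $\|\Delta(t)\|\le2d\,e^{-\ell t}$ for all signals and all initial strategies. If all agents start at rest, then $\Delta\equiv0$.

(ii) If the signatures differ, then there are $T\in\mathbb N$, $\delta>0$ and a piecewise constant signal $\sigma^\circ$ such that, for all initial strategies,
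$$\int_0^T\|\sigma-\sigma^\circ\|<\delta\quad\Longrightarrow\quad\int_0^T\|\Delta\|^2\ge\delta.$$
□

The coordinator need not design a probing signal. It is enough that the integral law be perturbed by a standard $n$-dimensional Brownian motion $W$:
$$d\sigma=k\big(\mathrm{avg}(\boldsymbol x)-\sigma\big)\,dt+\varepsilon\,dW,\qquad\sigma(0)=\sigma_0.\tag{9}$$

**Theorem 2.** *Disclosure in one run.* Fix any $k,\varepsilon>0$, any $\sigma_0$ and any initial strategies.

(i) Let a population follow (1), (9). Almost surely, every population that reproduces the observed average on $[0,\infty)$, under the observed signal and from some initial strategies, has the true signature.

(ii) The laws of $\sigma$ on $C([0,\infty);\mathbb R^n)$ generated by two populations are mutually absolutely continuous if the signatures agree, and mutually singular otherwise. □

Part (ii) concerns an observer of the public broadcast alone. Neither part requires the noiseless dynamics to converge.

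## IV. Discussion on the identifiability condition

Suppose that two populations have the same size and consist of translates of prime agents. Their signatures agree exactly when they differ by a relabeling and by translations that sum to zero. If the $N$ prime agents are distinct, then $\mu$ takes the value $1/N$, so no smaller population has the same aggregate response.

Projected-gradient agents disclose strictly more than the best-responding agents of [3]. The average best response is the steady state of (1) under constant signals, so the signature determines it. The converse fails. Take $n=1$, all costs equal to $x^2/2$, and the two populations with sets
$$\{[0,3],[1,2]\}\qquad\text{and}\qquad\{[0,2],[1,3]\}.$$
Their best responses are projections of $u$ onto these intervals, and the two sums agree for every $u$. Yet from rest, under the constant input $u=4$, their averages at time $\ln2$ are $2$ and $9/4$.

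Neither invertibility nor compactness can be dropped. If $C$ is singular, a factor orthogonal to its range never leaves its rest point. Without compactness, the agent $(\mathbb R^2,\|x\|^2/2)$ splits along every pair of orthogonal lines, so Proposition 1 fails.

Finally, no bound on the amplitude of $\sigma^\circ$ holds across all populations. With cost $x^2/2$, the sets $[-R,R]$ and $[-2R,2R]$ give the same motion from rest as long as $|u|\le R$.

## V. Illustration: Demand side management

Consider $n$ time slots, box constraints, and costs
$$f^i(x)=\tfrac\ell2\|x-x^i_*\|^2+\beta^\top x,$$
with known $\ell$, $\beta$ and a known common box with nonempty interior. This is the example of [1] with several slots. Each agent splits into $n$ scalar factors. By Theorem 1, the coordinator can learn the list of preferred consumptions in each slot, but cannot tell which entries in different slots belong to the same consumer.

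An energy requirement removes this protection. Consider a vehicle with an arbitrary admissible cost and the set
$$\mathcal X=\{x:0\le x\le\bar x,\ \mathbf 1^\top x=\mathcal E\},\qquad0<\mathcal E\le\mathbf 1^\top\bar x-\max_j\bar x_j,$$
and let $\mathcal T:=\{j:\bar x_j>0\}$ be its charging window. The facet normals are multiples of the vectors $\mathbf 1_{\{j\}}-\mathbf 1_{\mathcal T}/|\mathcal T|$, $j\in\mathcal T$, no two of which are orthogonal. A polytope that splits has two orthogonal facet normals, so the centered vehicle is prime.

Moreover, every coordinate has minimum $0$ on $\mathcal X$, which fixes the translation. Hence, among such fleets of a given size, the average response determines the unordered list of all pairs $(\mathcal X^i,f^i)$. This list includes every energy need and every charging window, however large the fleet.

## VI. Conclusion and outlook

Under projected-gradient dynamics, averaging conceals no more about costs and constraints than centering the agents and shuffling their prime factors. Our results establish uniqueness, and give no bound on the time or precision needed for a reconstruction. Such bounds, the recovery of the initial strategies, and the analogue for a fixed step size in discrete time remain open.

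## Appendix: Proofs

### Proof of Lemma 1

Let $E_1\ne\{0\},L_a$ be invariant, and let $E_2$ be its orthogonal complement in $L_a$. Invariance under $\nu\nu^\top$ means that $\nu\in E_1$ or $\nu\in E_2$.

A full-dimensional closed convex set is the intersection of its supporting half-spaces at smooth points [17, Th. 18.8]. For $\mathcal X_a\subset L_a$, each such half-space constrains only one of the two components. Since $0\in\mathcal X_a$, we obtain $\mathcal X_a=\mathcal X_1+\mathcal X_2$.

The mixed block of $H$ vanishes in the interior, hence on $\mathcal X_a$. Integrating $\partial_s\partial_tf_a(sx_1+tx_2)=0$ over $[0,1]^2$ shows that $a$ splits. ∎

### Proof of Lemma 2

After rescaling time, $F_\tau^{v/\tau}$ is the time-one cost-free flow with input $v-\tau g_b(x(\cdot))$. By (4), it lies within $K\tau$ of $S_v$. Letting $\tau\to0$ shows that $S_v$ is a move.

Let $\mathcal G$ be the set of moves that fix every $\mathcal X_b^D$ pointwise. It is closed under composition, and it contains the identity and $S_{-v}S_v$ for $v\in D$. By the Arzelà–Ascoli theorem it is compact. Let $\Lambda_D\in\mathcal G$ minimize
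$$\sum_b\int_{\mathcal X_b}\|\Lambda_Dx-o_b\|\,dx.$$
For $v\in D$ and $y=\Lambda_Dx$, we have
$$\|S_{-v}S_vy-o_b\|\le\|S_vy-S_vo_b\|\le\|y-o_b\|.$$
By minimality and continuity, these are equalities for every $x$.

The point $o(t):=o_b+tP_bv$, $t\in[0,1]$, is the center of a relative ball of radius $r_0-r$ in $\mathcal X_b$. Hence the reaction $\theta$ of $y(t):=S_{tv}y$ satisfies
$$\tfrac12\tfrac d{dt}\|y(t)-o(t)\|^2=-\langle\theta,y(t)-o(t)\rangle\le-(r_0-r)\|\theta\|.$$
Thus $\theta=0$ almost everywhere, and $y+P_bv=S_vy\in\mathcal X_b$. This proves $y\in\mathcal X_b^D$.

Finally, $x':=(1-r/r_0)x+(r/r_0)o_b$ lies in $\mathcal X_b^D$ by convexity, so it is fixed by $\Lambda_D$. Therefore $\|\Lambda_Dx-x\|\le2\|x-x'\|\le Kr$. ∎

### Proof of Lemma 3

Finitely many test operators span the same linear space as all of them. Including their points in the tour gives (i), by Lemma 1.

Let $b\neq a$ have $L_b=L_a$. For $y\in\mathcal X_a$, consider the compact set
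$$\{w:y+w\in\mathcal X_b,\ g_b(y+w)=g_a(y)\}.$$
Suppose that some $w$ lies in all these sets. Then $\mathcal X_a+w=\mathcal X_b$ by maximality of the volume, and $f_b(\cdot+w)-f_a$ is constant on $\mathcal X_a$. Both agents are centered, so $w=0$ and $b=a$, a contradiction. Hence finitely many of the sets have empty intersection, and we include their points $y$ in the tour, for each such $b$.

This gives (ii) for any $\xi$. Indeed, $U_b=L_a$ would force $L_b=L_a$ by maximality of the dimension, and (7) would place $w=\xi_b-z$ in the empty intersection.

It remains to find $\xi$. We use an argument familiar from periodically forced gradient flows [13], [18]. Take $\zeta\in Z$. After a sweep, we may assume $\zeta_a=z$. Let $\xi$ be a limit point of the iterates $\Gamma^s\zeta$, so that $\xi\in Z$ and $\xi_a=z$.

Since $\|\Gamma^{s+1}\zeta_b-\Gamma^s\zeta_b\|$ is nonincreasing in $s$, the quantity $\|\Gamma^{s+1}\xi_b-\Gamma^s\xi_b\|$ is constant. So the cost-free solutions $x,x'$ from $\xi_b$ and $\Gamma\xi_b$ keep a constant distance along the repeated tour. The nonnegative numbers $\langle\theta,x-x'\rangle$ and $\langle\theta',x'-x\rangle$ must then vanish almost everywhere. Hence both reactions lie in $\mathcal N_b(x)\cap\mathcal N_b(x')$.

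Each reaction is then the point of this intersection nearest to the common input, so $\theta=\theta'$. Thus the vector $\Gamma^{s+1}\xi_b-\Gamma^s\xi_b$ is constant in $s$. It is zero because $\mathcal X_b$ is bounded. ∎

### Two constructions for Lemmas 4–6

Throughout, $\eta$ is small, and error terms are uniform in the states considered.

*Motion against a nearly flat boundary.* For a unit vector $\nu$ and $x\in\mathcal X_b$, let
$$d_b(x):=\max\{t\in[0,4\eta]:x+tP_b\nu\in\mathcal X_b\}.$$
Suppose that all unit normals of $\mathcal X_b$ at points within $4\eta$ of $x$ are within $\gamma$ of $\nu$. Then
$$\big\|S_{t\nu}x-x-\min\{t,d_b(x)\}P_b\nu\big\|\le4\gamma\eta,\qquad t\in[0,4\eta].\tag{10}$$
Indeed, the motion is a translation up to time $d_b(x)$. If $d_b(x)<4\eta$, the point reached has a unit normal $\nu'$ and is fixed by $S_{s\nu'}$ for all $s\ge0$. So (10) follows from (6).

Now let $q$ be a smooth point of $\mathcal X_a$ with normal $\nu$. Its tangent cone is a half-space. Hence, for each fixed $R$ and all small $\eta$,
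$$q+\eta\{w\in L_a:\langle\nu,w\rangle\le-1/R,\ \|w\|\le R+3\}\subseteq\mathcal X_a.\tag{11}$$
Unit normals at points tending to $q$ tend to $\nu$, because $\mathcal N_a$ has a closed graph. Consequently, for $y\in L_a$ with $\|y\|\le\eta$, the point $x=q-2\eta\nu+y$ lies in $\mathcal X_a$, and
$$d_a(x)=2\eta-\langle\nu,y\rangle+o(\eta),\qquad S_{4\eta\nu}x=q+(I-\nu\nu^\top)y+o(\eta).\tag{12}$$

*The shrunken tour.* Set $z_j^\eta:=z_j+\sqrt\eta\,(z-z_j)$, and let $\Gamma_j^\eta$, $\Gamma^\eta$ be the corresponding moves. By (6), they differ from $\Gamma_j$, $\Gamma$ by $O(\sqrt\eta)$.

The set $\mathcal X_a$ contains the relative ball of radius $r_0\sqrt\eta$ about $z_j^\eta$. Therefore, on points of $\mathcal X_a$ within $O(\eta)$ of $z_j^\eta$, the remaining sweeps of this tour act as translations, and shakes of radius $O(\eta)$ act as the identity.

### Proof of Lemma 4

Take a smooth point $q$ of $\mathcal X_a$ with normal $\nu$. Let $R=R(\eta)\to\infty$ so slowly that (11) holds and $\eta R\to0$. Define
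$$D:=\{w\in\mathbb R^n:\langle\nu,w\rangle\le0,\ \|w\|\le\eta R\},\qquad\Phi:=\Lambda_DS_{q-2\eta\nu-z}.$$
Let $\zeta\in Z$ have $\zeta_a=z+y$ with $\|y\|\le\eta$, and set $\omega:=\Phi\zeta$. By (6) and (11), $\omega_a=q-2\eta\nu+y$.

For any $b$, let $\nu'$ be a unit normal of $\mathcal X_b$ at a point within $4\eta$ of $\omega_b$. Since $\omega_b+P_bD\subseteq\mathcal X_b$,
$$\eta R\ \mathrm{dist}(\nu',\mathbb R_{\ge0}\nu)=\max_{w\in D}\langle\nu',w\rangle\le4\eta.$$
Thus $\|\nu'-\nu\|\le8/R$, and (10) applies to every agent. Write $d_b:=d_b(\omega_b)$. Since $\omega$ and $S_{t\nu}\omega$ are silent,
$$\sum_bc_b\|P_b\nu\|^2\min\{t,d_b\}=o(\eta),\qquad t\in[0,4\eta].$$

Fix $\delta\in(0,1/2)$, and suppose that $|d_b-d_a|\ge\delta\eta$ for all $b\ne a$. The second difference of the left side at $t=d_a$ with step $\delta\eta$ would then equal $-c_a\delta\eta$, which is impossible for small $\eta$. Hence some $b\neq a$ has $d_b=d_a+o(\eta)$.

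For this $b$ we have $d_b<4\eta$, so $L_b$ contains a unit vector within $8/R$ of $\nu$. As $\mathcal B$ is finite, $\nu\in L_b$ once $\eta$ is small. Now consider the $2$-Lipschitz functions
$$\psi_b^\eta(x):=2\eta-\langle\nu,S_{4\eta\nu}\Phi x-\Phi x\rangle.$$
For the agent just found, (10) and (12) give
$$\psi_b^\eta(\zeta_b)=2\eta-d_b+o(\eta)=\langle\nu,y\rangle+o(\eta).$$
So $\nu\in V(\mathcal B\setminus\{a\})$. ∎

### Proof of Lemma 5

Let $p\in V(\mathcal C)$. Replacing $\psi^\eta$ by $\psi^{2\eta}$, we may assume that (8) holds on $Z(\rho,2\eta)$.

We form a move $\Phi$ by inserting an excursion $\Xi$ into the shrunken tour at $z_j^\eta$. If $z_j$ is a smooth point with normal $\nu$, take
$$\Xi:=S_{z_j^\eta-z_j}\,S_{4\eta\nu}\,S_{z_j-2\eta\nu-z_j^\eta},\qquad Q:=I-\nu\nu^\top.$$
If $z_j$ is an interior point, fix $0<\tau\le\rho/(8K)$ and take
$$\Xi:=S_{z_j^\eta-z_j}\,F_\tau^{g_a(z_j)}\,S_{z_j-z_j^\eta},\qquad Q:=e^{-\tau H(z_j)}.$$
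In both cases, for $y\in L_a$ with $\|y\|\le\eta$, the move acts on agent $a$ by
$$\Phi(z+y)=z+Qy+o(\eta).$$
This follows from (12) in the first case, and from linearization at the interior equilibrium $z_j$ in the second.

Also, $\|\Phi\xi-\xi\|_\infty\le\rho/4+O(\sqrt\eta)$, because $\Gamma\xi=\xi$ and the inserted flow has speed at most $2K$. Since $\|Q\|\le1$, the move $\Phi$ maps $Z(\rho/2,\eta)$ into $Z(\rho,2\eta)$. As $Q$ is symmetric, the functions $\psi_b^\eta\circ\Phi$ show that $Qp\in V(\mathcal C)$.

The span of $V(\mathcal C)$ therefore contains $\nu\nu^\top p$. Differentiating at $\tau=0$ shows that it also contains $H(z_j)p$. By Lemma 3(i), the span is $L_a$. ∎

### Proof of Lemma 6

By scaling, we may assume $\|p\|=1$. As before, let (8) hold on $Z(\rho,2\eta)$. Fix $\rho'\in(0,\rho/2]$.

*Step 1: states near which only $b$ masks $a$.* The functions $\psi^\eta_{b'}\circ\Gamma^\eta$ cannot witness $p\in V(\mathcal C\setminus\{b\})$. Hence there are $\delta>0$, a sequence $\eta\to0$, and states $\zeta\in Z(\rho',\eta)$ depending on $\eta$, such that
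$$\big|\psi^\eta_{b'}(\Gamma^\eta\zeta_{b'})-\langle p,\zeta_a-z\rangle\big|\ge\delta\eta\qquad\forall b'\in\mathcal C\setminus\{b\}.$$
Passing to a subsequence, assume $\zeta\to\bar\zeta$. Put $\zeta^j:=\Gamma_j^\eta\zeta$, with $\zeta^0:=\zeta$, and $\kappa:=\min\{1,\delta/(2\lambda+2)\}$. Note that $\zeta^M_a=\zeta_a$.

Any silent $\omega$ within $\kappa\eta$ of $\zeta^M$ lies in $Z(\rho,2\eta)$. At such a state, every $b'\neq b$ has error at least $\delta\eta/2$ in (8), so $b$ has error $o(\eta)$.

Fix $j\in\{1,\dots,M\}$, and let $\phi$ be $\psi_b^\eta$ composed with the last $M-j$ sweeps of $\Gamma^\eta$. These sweeps are moves, so
$$\phi(\omega_b)=\langle p,\omega_a-z_j^\eta\rangle+o(\eta)\qquad\text{if }\omega\in Z,\ \|\omega-\zeta^j\|_\infty\le\kappa\eta.\tag{13}$$

*Step 2: a linear relation.* Let $h:=\kappa\eta/(K+1)$, let $\Lambda$ be the shake for the ball of radius $h$, and set $\hat\zeta:=\Lambda\zeta^j$. Then $\|\hat\zeta-\zeta^j\|_\infty\le Kh$ and $\hat\zeta_a=\zeta_a^j$.

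For $w\in\mathbb R^n$ with $\|w\|\le h$, applying (13) to $S_w\hat\zeta$ gives
$$\phi(\hat\zeta_b+P_bw)=\langle p,\hat\zeta_a+w-z_j^\eta\rangle+o(h).$$
Comparing $w=0$ with $w\perp L_b$ shows that $p\in L_b$. Taking $w=\omega_b-\hat\zeta_b$ and using (13) again, we obtain
$$\langle p,\omega_b-\hat\zeta_b\rangle=\langle p,\omega_a-\hat\zeta_a\rangle+o(h)\qquad\text{if }\omega\in Z,\ \|\omega-\hat\zeta\|_\infty\le h.\tag{14}$$

*Step 3: the gradients agree along $p$.* Apply (14) to $\omega=F^0_{h/K}\hat\zeta$. All speeds are at most $K$, so no agent meets its boundary before time $h/K$. Dividing by $h/K$ and passing to the limit gives
$$\langle p,g_b(\Gamma_j\bar\zeta_b)\rangle=\langle p,g_a(z_j)\rangle.$$

*Step 4: the displacements agree along $p$.* Let $v:=z_j^\eta-z_{j-1}^\eta$ and $\omega^\pm:=S_{v\pm hp}\zeta^{j-1}$. These states are silent and lie within $h$ of $\zeta^j$. Their $a$-components are $\zeta_a^j\pm hp$, which $\Lambda$ fixes. Applying (14) to $\Lambda\omega^\pm$ and using nonexpansiveness, we get
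$$\|\omega_b^\pm-\zeta_b^j\|\ge h-o(h).\tag{15}$$

For $t\in[0,1]$, set $x(t):=S_{tv}\zeta_b^{j-1}$ and $x_\pm(t):=S_{t(v\pm hp)}\zeta_b^{j-1}$. Let $e_\pm(t)$ be the unit vector along $x_\pm(t)-x(t)$, or zero when this difference vanishes. By (3),
$$\tfrac d{dt}\|x_\pm-x\|\le h\langle\pm p,e_\pm\rangle\quad\text{almost everywhere}.$$
Together with (15), this yields
$$\int_0^1\|e_\pm\mp p\|^2\le2-2\int_0^1\langle\pm p,e_\pm\rangle\longrightarrow0.$$

The reaction $\theta$ of $x$ satisfies $\|\theta\|\le\|v\|$. It also satisfies $\langle\theta,e_\pm\rangle\le0$, since $x_\pm\in\mathcal X_b$. Hence $\pm\langle\theta,p\rangle\le\|v\|\,\|e_\pm\mp p\|$. As $p\in L_b$, it follows that
$$\langle p,v-(\zeta_b^j-\zeta_b^{j-1})\rangle=\int_0^1\langle\theta,p\rangle\longrightarrow0.$$

Summing over successive sweeps and using Step 3, we obtain (7) with $\bar\zeta$ in place of $\xi$. Since $\|\bar\zeta-\xi\|_\infty\le\rho'$ and $\rho'$ is arbitrarily small, (7) holds by continuity. ∎

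### Proof of Proposition 1

Suppose that $Z\neq\varnothing$. By Lemma 4, there is an inclusion-minimal set $\mathcal C$ such that $V(\mathcal C)$ contains a nonzero vector. This set is nonempty, so take $b\in\mathcal C$. Minimality and Lemma 6 give $V(\mathcal C)\subseteq U_b$. Lemma 5 then gives $U_b=L_a$, which contradicts Lemma 3(ii). ∎

### Proof of Theorem 1

Part (i) follows from (5) and (4).

For (ii), first start both populations at rest. If $\bar m\ne\bar m'$, then $\Delta(0)\neq0$. Otherwise, apply Proposition 1 to the nonzero weights $\mu(b)-\mu'(b)$. In either case, some piecewise constant input $u$ on an interval $[0,T_1]$, $T_1\in\mathbb N$, produces a continuous difference $\Delta^\circ$ with positive $L^2$ norm.

Let $\sigma^\circ$ vanish on $[0,T_0)$ and equal $-C^{-1}u(\cdot-T_0)$ afterwards, and set $T:=T_0+T_1$. Rest points are equilibria under zero input. So, for any initial strategies and any signal within $\delta$ of $\sigma^\circ$ in $L^1$, inequality (4) gives
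$$\|\Delta(T_0+t)-\Delta^\circ(t)\|\le2d\,e^{-\ell T_0}+2\|C\|\delta,\qquad t\in[0,T_1].$$
It suffices to choose the integer $T_0$ large and $\delta$ small. ∎

### Proof of Theorem 2

By (4), the average is a bounded causal functional $A_t(\sigma)$, Lipschitz in $\sigma$ on bounded time intervals. So (9) has a unique strong solution and is unique in law. We show that its path is almost surely a universal input, in the spirit of [19]. The rest is the classical change-of-measure argument for diffusion-type processes [20].

Fix $T\in\mathbb N$ and a nonempty open set $\mathcal O\subset L^1([0,T];\mathbb R^n)$. Let $\mathbb Q_s$ be the law on $[0,T]$ of the solution of $d\sigma=-k\sigma\,dt+\varepsilon\,dW$ from $s$. This law has full support among continuous paths from $s$, so $\mathbb Q_s(\mathcal O)>0$. The map $s\mapsto\mathbb Q_s(\mathcal O)$ is lower semicontinuous, hence bounded away from zero on bounded sets.

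Let $\alpha:=k\sup\|A_t\|/\varepsilon$. Girsanov's theorem and the Cauchy–Schwarz inequality give
$$\mathbb P\big(\sigma(jT+\cdot)\in\mathcal O\ \big|\ \sigma|_{[0,jT]}\big)\ge e^{-\alpha^2T}\,\mathbb Q_{\sigma(jT)}(\mathcal O)^2.$$
By variation of constants, $\sigma$ has bounded second moments. Fatou's lemma then gives $\liminf_j\|\sigma(jT)\|<\infty$ almost surely, so these conditional probabilities have an infinite sum. By Lévy's conditional Borel–Cantelli lemma, $\sigma(jT+\cdot)\in\mathcal O$ for infinitely many $j$.

Using countable bases, this holds almost surely for all $T$ and $\mathcal O$ at once. On this event, Theorem 1(ii) applies on infinitely many disjoint intervals. Therefore
$$I_t:=\int_0^t\|\Delta\|^2\longrightarrow\infty$$
for every second population with a different signature and all its initial strategies. This proves (i).

For (ii), let $\mathbb P,\mathbb P'$ be the two laws and $\Delta=A-A'$. Suppose first that the signatures agree. Then $I_\infty\le2d^2/\ell$ on every path, by Theorem 1(i). Novikov's condition holds on $[0,\infty]$, and Girsanov's theorem gives a strictly positive density $d\mathbb P'/d\mathbb P$.

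If the signatures differ, then $I_t\to\infty$ under both laws. Since $\Delta$ is locally absolutely continuous, the integral
$$Y_t:=\int_0^t\big\langle\Delta,\ d\sigma-k(A'-\sigma)\,ds\big\rangle$$
is defined path by path. Under $\mathbb P'$, it is a martingale with quadratic variation $\varepsilon^2I_t$. Under $\mathbb P$, the same is true of $Y_t-kI_t$. By the strong law for continuous martingales, $Y_t/I_t$ tends almost surely to $0$ under $\mathbb P'$ and to $k$ under $\mathbb P$. Hence the laws are mutually singular. ∎

## References

[1] C. De Persis and S. Grammatico, "Continuous-time integral dynamics for aggregative game equilibrium seeking," arXiv:1803.10448.

[2] C. De Persis and S. Grammatico, "Continuous-time integral dynamics for monotone aggregative games with coupling constraints," arXiv:1805.03270.

[3] S. Grammatico, F. Parise, M. Colombino and J. Lygeros, "Decentralized convergence to Nash equilibria in constrained deterministic mean field control," *IEEE Trans. Automatic Control*, vol. 61, 2016.

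[4] G. Belgioioso and S. Grammatico, "Semi-decentralized generalized Nash equilibrium seeking in monotone aggregative games," arXiv:2003.04031.

[5] S. Gade, A. Winnicki and S. Bose, "On privatizing equilibrium computation in aggregate games over networks," arXiv:1912.06296.

[6] M. Shakarami, C. De Persis and N. Monshizadeh, "Privacy and robustness guarantees in distributed dynamics for aggregative games," arXiv:1910.13928.

[7] S. Han, U. Topcu and G. J. Pappas, "Differentially private distributed constrained optimization," *IEEE Trans. Automatic Control*, vol. 62, 2017.

[8] O. Beaude, P. Benchimol, S. Gaubert, P. Jacquot and N. Oudjane, "A privacy-preserving method to optimize distributed resource allocation," arXiv:1908.03080.

[9] M. Lam, G.-Y. Wei, D. Brooks, V. J. Reddi and M. Mitzenmacher, "Gradient disaggregation: Breaking privacy in federated learning by reconstructing the user participant matrix," *Proc. ICML*, 2021.

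[10] S. Zeng, S. Waldherr, C. Ebenbauer and F. Allgöwer, "Ensemble observability of linear systems," arXiv:1507.01841.

[11] F. Elvander and I. Haasler, "Mixtures of ensembles: System separation and identification via optimal transport," arXiv:2503.13362.

[12] X. Chen, "Ensemble observability of Bloch equations with unknown population density," arXiv:1903.09218.

[13] P. Krejčí, *Hysteresis, Convexity and Dissipation in Hyperbolic Equations*. Gakkōtosho, 1996.

[14] T. Matsuo and M. Shimasaki, "Isotropic vector hysteresis represented by superposition of stop hysteron models," *IEEE Trans. Magnetics*, vol. 37, 2001.

[15] H. J. Sussmann, "Uniqueness of the weights for minimal feedforward nets with a given input-output map," *Neural Networks*, vol. 5, 1992.

[16] H. Brezis, *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*. North-Holland, 1973.

[17] R. T. Rockafellar, *Convex Analysis*. Princeton University Press, 1970.

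[18] J.-B. Baillon and A. Haraux, "Comportement à l'infini pour les équations d'évolution avec forcing périodique," *Arch. Rational Mech. Anal.*, vol. 67, 1977.

[19] H. J. Sussmann, "Single-input observability of continuous-time systems," *Math. Systems Theory*, vol. 12, 1979.

[20] R. S. Liptser and A. N. Shiryaev, *Statistics of Random Processes I*, 2nd ed. Springer, 2001.
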